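# Learning Shallow Decision Trees for Data of Low Rank-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree is judged by its size, its accuracy, and the number or cost of the tests behind each prediction. Size is known to be tractable when the incidence graph of the data has bounded rank-width. We show that all three criteria can be handled together. Given bounds $s$ and $D$, we compute a tree of size at most $s$ and depth at most $(1+\varepsilon)D$ that is at least as accurate as every tree of size at most $s$ and depth at most $D$. The algorithm is fixed-parameter tractable in the rank-width and $1/\varepsilon$. It allows arbitrary feature costs and yields approximation schemes for the worst-case and the expected cost of classification. The $\varepsilon$ cannot be removed: minimum depth is NP-hard already for rank-width one. Our main tool is a rearrangement after which a decision tree rarely switches between the two sides of any cut of the decomposition.

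## Introduction

A *classification instance* (CI) is a set $E$ of positive and negative examples over a set of Boolean features. A *decision tree* (DT) labels an example by testing its features one at a time. The size of the tree is what a reader must inspect to understand the model. The length of a path is what a single prediction costs, and the length of its explanation. Solvers for optimal DTs therefore typically maximize accuracy under bounds on depth and size (see e.g. Demirović et al. 2022), and the classical NP-hardness result of Hyafil and Rivest (1976) concerns the expected number of tests.

For arbitrary data, the worst-case and the expected cost can be approximated within a logarithmic factor (Cicalese, Laber, and Saettler 2014). For depth this is optimal unless P = NP (Laber and Nogueira 2004). Parameterized algorithms do better when the solution or the number of features is small (Ordyniak and Szeider 2021; Kobourov et al. 2023; Gahlawat and Zehavi 2024).

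Dabrowski et al. (2024) exploited the structure of the data instead. They proved that finding a smallest DT for $E$ is fixed-parameter tractable in the *rank-width* of the incidence graph of $E$. They asked whether the same is true for depth, and whether their result extends to features with unbounded ordered domains.

Our main result shows that rank-width governs depth, size and accuracy at once (see Theorem 2 for the full statement).

> *Given a CI of rank-width $k$ and numbers $s$, $D$ and $\varepsilon$, a DT of size at most $s$ and depth at most $(1+\varepsilon)D$, with no more errors than the best DT of size at most $s$ and depth at most $D$, can be computed in fixed-parameter time for the parameter $k+1/\varepsilon$.*

Neither $s$ nor $D$ is a parameter. The theorem allows feature costs, and a loss for each example that depends on both its label and the cost of obtaining that label. The theorem of Dabrowski et al. is the case without errors and without a depth bound. We also prove the following.

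- *The minimum depth, worst-case cost and expected cost of a DT for $E$ can each be approximated within $1+\varepsilon$ in fixed-parameter time* (Corollary 3).
- *Minimum depth is NP-hard for CIs of rank-width one and treewidth two* (Theorem 9).
- *Minimum size is NP-hard if one feature has an unbounded domain, even if the remaining incidence graph consists of paths on at most five vertices* (Theorem 10).

Thus both questions have negative answers for exact algorithms, unless P = NP. Dabrowski et al. also remark, without proof, that their method gives an XP-algorithm for depth. By Theorem 9, such an algorithm would imply P = NP.

The difficulty is that tests from different parts of the data compete for the early positions on a common path. Their interleaving does not affect size, but it determines depth, and it carries too much information to be stored. We show that any DT can be rearranged, at a small delay, so that for fixed $k$ and $\varepsilon$ it switches sides only $\mathcal O(\log^{2/3}n)$ times across each cut of a balanced decomposition. Here $n$ is the number of examples and features. Dynamic programming then optimizes over all such trees.

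Several ideas come from earlier work. Describing features by their behaviour across a cut follows Dabrowski et al. (2024). Reducing alternations at all cuts simultaneously is the idea of the Dealternation Lemma of Bojańczyk and Pilipczuk (2022) for tree decompositions. Their rearrangement is lossless, whereas ours delays examples, and the main task is to keep these delays from accumulating. Rounding numbers along a decomposition of logarithmic height is due to Lampis (2014). Our treatment of expected cost adapts the reduction of Sitters (2014) for latency problems.

The closest approximation results concern searching a tree by edge queries. This is a subclass of the CIs of rank-width one: the examples are the vertices, labelled by a proper 2-colouring, and the features are the subtrees below the edges. In this subclass, depth can be minimized in linear time (Lam and Yue 2001). Expected cost is NP-hard (Cicalese et al. 2011) and has constant-factor approximations (Høgemo 2024; Szyfelbein 2025). For worst-case cost, Dereniowski et al. (2017) gave a quasi-polynomial approximation scheme. We borrow their view of tests as jobs aligned to a time grid.

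## Preliminaries

**Classification Problems** A CI is a non-empty finite set $E=E^+\uplus E^-$ of examples with a set $F$ of features. Each example $e$ has a value $e(f)\in\{0,1\}$ for each $f\in F$. The *incidence graph* has vertex set $V=E\cup F$ and an edge $ef$ whenever $e(f)=1$. We write $n=|V|$, assume $n\ge2$, and write $\overline W=V\setminus W$ for $W\subseteq V$. Two examples are *$W$-equivalent* if they agree on all features in $W$.

**Rank-width** The *cut-rank* of $W\subseteq V$ is the rank over GF(2) of the $W\times\overline W$ submatrix of the adjacency matrix. It is the sum of the ranks of the matrices $(e(f))_{e\in W,f\notin W}$ and $(e(f))_{e\notin W,f\in W}$. If it is at most $r$, then the examples outside $W$ form at most $2^r$ classes under $W$-equivalence, and the features in $W$ have at most $2^r$ different restrictions to $E\setminus W$.

A *decomposition* of $E$ is a rooted binary tree $B$ with leaf set $V$. For a node $b$, let $V_b$ be the set of leaves in the subtree of $b$. The *width* of $B$ is the largest cut-rank of a set $V_b$, and the *rank-width* of $E$ is the least width of a decomposition. We combine the approximation algorithm of Oum and Seymour (2006) with the balancing theorem of Courcelle and Kanté (2007).

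**Proposition 1.** *Let $k\ge1$. For a CI of rank-width at most $k$, a decomposition of width $\mathcal O(k)$ and height $\mathcal O(\log n)$ can be computed in time $2^{\mathcal O(k)}n^{\mathcal O(1)}$.*

**Decision Trees** A DT $T$ is a rooted binary tree. Each inner node, called a *test*, has a feature and one child for each value of that feature. Each leaf has a label in $\{+,-,?\}$, where $?$ means abstaining. The *size* of $T$ is its number of nodes. We write $E(t)$ for the set of examples that reach the node $t$, and $T(e)$ for the label given to $e$. We say that $T$ *classifies* $E$ if all examples get their correct label.

Each feature $f$ has a rational *cost* $c(f)\ge0$, and $c(t)$ is the cost of the feature of the test $t$. Let $c_T(e)$ be the total cost of the tests on the path of $e$. The *cost* of $T$ is $\max_{e\in E}c_T(e)$.

We call $T$ *pruned* if $E(t)\neq\emptyset$ for all $t$. Any DT can be pruned, without changing any $T(e)$ or increasing any $c_T(e)$, by repeatedly replacing a test that has an unreached child by its other child. A pruned DT has fewer than $2|E|$ nodes and repeats no feature on a path. For unit costs, its cost is its depth.

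A *loss function* assigns a value $\lambda(e,y,x)\in\mathbb Q_{\ge0}\cup\{\infty\}$ to each example $e$, label $y$ and rational $x$. It must be computable in polynomial time and non-decreasing in $x$. Let
$$\lambda_a(T)=\sum_{e\in E}\lambda\bigl(e,\,T(e),\,c_T(e)-a\bigr).$$
If $\lambda$ ignores $x$, as it does when it counts errors, then $\lambda_a(T)$ does not depend on $a$.

> BUDGETED DECISION TREE (BDT)
>
> **Input:** A CI $E$, costs $c$, a loss function $\lambda$, an integer $s$ and a rational $D>0$.
>
> **Task:** Minimize $\lambda_0(T)$ over all DTs $T$ of size at most $s$ and cost at most $D$.

We denote this minimum by $\mathrm{opt}$.

## An Approximation Scheme for Rank-width

Below, $|I|$ is the length of the input.

**Theorem 2.** *There is an algorithm that, given an instance of BDT of rank-width at most $k$ and $\varepsilon\in(0,1]$, runs in time $2^{2^{\mathcal O(k)}/\varepsilon^5}|I|^{\mathcal O(1)}$. It either correctly reports that $\mathrm{opt}=\infty$, or outputs a DT $T$ of size at most $s$ and cost at most $(1+\varepsilon)D$ such that $\lambda_{\varepsilon D}(T)$ is finite and at most $\mathrm{opt}$.*

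**Corollary 3.** *Let $E$ be a CI of rank-width at most $k$ that is classified by some DT. Let the costs be positive integers and let $w:E\to\mathbb Q_{\ge0}$. Over the DTs that classify $E$, each of the following can be minimized within a factor $1+\varepsilon$ in time $f(k,\varepsilon)|I|^{\mathcal O(1)}$, for a computable function $f$:*

1. *the worst-case cost $\max_e c_T(e)$, and in particular the depth;*
2. *the expected cost $\sum_e w(e)c_T(e)$.*

Throughout this section, $B$ is the decomposition from Proposition 1, $h$ is its height, and $r=\mathcal O(k)$ bounds its width.

### Informal Description of the Algorithm

Consider a cut $(V_b,\overline{V_b})$ and a DT $T$. The two sides interact only at nodes of $T$ that receive examples from both. Low rank forces these nodes to form a few branching points and a few long paths, which we call corridors. Each test in a corridor splits off examples from only one side, and tests for different sides commute.

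Postponing such a test delays the subtree that it splits off. Since an example lies below up to $h$ cuts, we cannot afford a substantial delay at each cut. We therefore fix all delays in advance, in one timetable for $T$. The timetable uses a fine and a coarse grid, chosen so that the subtrees split off at any one cut start at few different times. Tests with the same deadline can then be made consecutive without further delay.

A record for $b$ is obtained by contracting each maximal part of the rearranged tree that belongs to one side into a single node, called a box. A box stores where it sends each class of examples from the other side, and approximately what they pay. Since a record has only $\mathcal O(h^{2/3})$ boxes, the number of records is $n^{o(1)}$ for fixed $k$ and $\varepsilon$.

### Rearranging a Decision Tree

Let $T$ be a pruned DT. The *anchor* of a test is its feature. The anchor of a leaf $t$ is an arbitrary but fixed example in $E(t)$. A node $t$ *belongs to* $W\subseteq V$ if

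- $E(t)\subseteq W$, or
- $E(t)\cap W\ne\emptyset$ and the anchor of $t$ is in $W$.

Every node belongs to exactly one of $W$ and $\overline W$. A node that belongs to $W$ belongs to every superset of $W$, so no node belongs to two disjoint sets. An edge of $T$ is a *$W$-alternation* if exactly one of its ends belongs to $W$.

Let $W$ have cut-rank at most $r$. A node $t$ is *mixed* (or *$W$-mixed*) if $E(t)$ meets both $W$ and $\overline W$. The mixed nodes, if any, form a subtree containing the root. For a non-empty $X\subseteq E\setminus W$, let $\mathrm{aff}_W(X)$ be the affine hull over GF(2) of the examples in $X$, restricted to the features in $W$. A feature in $W$ that is constant on $X$ is constant on $\mathrm{aff}_W(X)$. The *potential* of a mixed node is
$$\pi(t)=\dim\mathrm{aff}_W(E(t)\setminus W)+\dim\mathrm{aff}_{\overline W}(E(t)\cap W)\in\{0,\dots,r\}.$$
A mixed node is *plain* if it has a mixed child of the same potential, and *special* otherwise. A *corridor* is a maximal connected set of plain nodes.

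**Lemma 4.** *The following hold.*

1. *A plain node has exactly one mixed child, so corridors are paths. The other child, called the* exit *of the node, receives only examples from the side containing the node's feature.*
2. *There are fewer than $2^{r+1}$ special nodes and fewer than $2^{r+1}$ corridors. The subtree of mixed nodes has at most $2^r$ leaves.*
3. *Permute the nodes of a corridor, each taking its exit subtree with it. Keep the order of those that belong to $W$, and the order of those that belong to $\overline W$. Then $E(t)$ is unchanged for every $t$ outside the corridor. Each node of the corridor stays mixed and receives the same examples as before from the side to which it belongs.*

*Proof.* Let $t'$ be a mixed child of $t$ with $\pi(t')=\pi(t)$. The two hulls of $t'$ are contained in those of $t$, and hence equal to them. By symmetry, let the feature $f$ of $t$ be in $W$. It is constant on $E(t')\setminus W$, hence on its hull, hence on $E(t)\setminus W$. So all of $E(t)\setminus W$ goes to $t'$. This proves (1).

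From any mixed node, following the mixed children of plain nodes leads to a special node. That node has at most two mixed children, each of smaller potential. By induction, the subtree of a mixed node of potential $p$ has fewer than $2^{p+1}$ special nodes, and at most $2^p$ mixed nodes without a mixed child. Each corridor is followed by its own special node. This proves (2).

All nodes of a corridor have the same two hulls. So an example outside $W$ that enters the corridor does not take the exit of a test with feature in $W$, wherever that test is placed. The same holds with the sides exchanged. Where an example leaves the corridor thus depends only on the order of the tests of its own side. Finally, the examples of the special node that follows the corridor pass through all its nodes, which therefore stay mixed. This proves (3). □

A *timetable* for $T$ gives each node a *time* $\sigma(t)\ge0$ such that $\sigma(t')\ge\sigma(t)+c(t)$ whenever $t'$ is a child of $t$. Then $c_T(e)$ is at most the time of the leaf of $e$. For a node $b$ of $B$, a *$b$-root* is a topmost node $t$ of $T$ with $E(t)\subseteq V_b$.

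**Lemma 5.** *Let $T$ be a pruned DT of cost at most $D$ and let $\eta\in(0,1]$. There is a timetable in which the leaf of each example $e$ has time at most $c_T(e)+\eta D$ and, for every $b$, the $b$-roots have at most $q=\mathcal O(2^rh^{2/3}/\eta)$ different times.*

*Proof.* Let
$$g=\lceil h^{1/3}\rceil,\qquad u=\eta D/(3h),\qquad \Delta=gD/h.$$
Let $\beta(t)$ be the lowest node of $B$ with $E(t)\subseteq V_{\beta(t)}$. As $t$ moves down $T$, the node $\beta(t)$ stays put or moves down $B$. The *epoch* of $t$ is the path formed by $t$ and those of its ancestors that have the same value of $\beta$.

The root gets time 0. Let $t'$ be a child of $t$ and let $x=\sigma(t)+c(t)$. If $\beta(t')=\beta(t)$, set $\sigma(t')=x$. Otherwise, call the edge $tt'$ *major* if the tests in the epoch of $t$ cost at least $\Delta$ in total, or if $\beta(t')$ is at least $g$ levels below $\beta(t)$. Call it *minor* if neither holds. Obtain $\sigma(t')$ by rounding $x$ up to a multiple of $gu$ for a major edge, and to a multiple of $u$ for a minor edge.

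A root-to-leaf path has at most $h$ minor edges and at most $D/\Delta+h/g=2h/g$ major edges. Rounding therefore adds at most $3hu=\eta D$ along the path. This proves the first claim and shows that all times are at most $2D$.

Now let $t'$ be a $b$-root with a parent $t$. Then $t$ is $V_b$-mixed, $\beta(t)$ is a proper ancestor of $b$, and $\beta(t')$ lies in the subtree of $b$. So $tt'$ is major or minor. If it is major, then $\sigma(t')$ is one of at most $2D/(gu)+1=6h/(g\eta)+1$ numbers.

If it is minor, then $\beta(t)$ is one of the $g$ nearest proper ancestors of $b$. The first node $t_0$ of the epoch of $t$ is determined by $\beta(t)$ and a leaf of the mixed subtree at or below $t$. By Lemma 4(2), there are at most $2^rg$ possibilities for $t_0$. Given $t_0$, the time $\sigma(t')$ is a multiple of $u$ in $[\sigma(t_0),\sigma(t_0)+\Delta+u]$, so it has at most $3g/\eta+2$ possible values. Allowing for the root of $T$, we can take
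$$q=\bigl\lceil 2+6h/(g\eta)+2^rg(3g/\eta+2)\bigr\rceil.\qquad\square$$

The next lemma is the structural core of the algorithm. Let $m=2^{r+1}(2q+3)$.

**Lemma 6** (rearrangement)**.** *Let $T^*$ be a pruned DT of cost at most $D$ and let $\eta\in(0,1]$. There is a pruned DT $T$ of the same size such that*

- *$T(e)=T^*(e)$ and $c_T(e)\le c_{T^*}(e)+\eta D$ for every example $e$, and*
- *$T$ has at most $m$ $V_b$-alternations for every node $b$ of $B$.*

*Proof.* Start with $T^*$ and the timetable from Lemma 5. We process the nodes of $B$, parents before children, and maintain a pruned DT with a timetable such that:

- (i) every leaf has its original examples and time;
- (ii) for every unprocessed $b$, the $b$-roots and their times are the original ones;
- (iii) for every processed $b$, there are at most $m$ $V_b$-alternations.

At the end, (i) and (iii) give the lemma.

*Processing $b$.* Let $W=V_b$, and treat each corridor for $W$ as follows. Let $t_1,\dots,t_a$ be its nodes that belong to $W$, from top to bottom. Let $x_i$ be the time of the exit of $t_i$. These exits are $b$-roots, so by (ii) the non-decreasing sequence $x_i'=\min_{j\ge i}x_j$ takes at most $q$ values. Divide $t_1,\dots,t_a$ into at most $q$ groups according to the value of $x_i'$. In a group $t_i,\dots,t_j$ we have $x_j=x_j'$, and therefore $x_j\le x_l$ for all $i\le l\le j$.

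For each group, take the subpath of the corridor from $t_i$ to $t_j$. Move its nodes that belong to $\overline W$ to the front, keeping their order. Give the new first node the old time of $t_i$. Give each later node of the subpath the time of its predecessor plus the cost of that predecessor.

This is again a timetable. A node moved to the front has only lost predecessors, so its time has not increased and the constraint at its exit still holds. Also, for every node of the subpath, its new time plus its cost is at most the old value of $\sigma(t_j)+c(t_j)$. That value is at most the time of the node following the subpath. It is also at most $x_j$, and hence at most each of $x_i,\dots,x_j$. By Lemma 4(3), the DT stays pruned and (i) is preserved.

*The cut at $b$.* The upper end of a $W$-alternation is mixed, and an edge to an exit is not an alternation. Each special node has at most two outgoing edges. Each corridor now contains at most $2q$ alternations, and has one further edge to the special node that follows it. Lemma 4(2) gives (iii) for $b$.

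*Unprocessed cuts.* If $b'\neq b$ is unprocessed, then $V_{b'}$ is contained in $W$ or in $\overline W$. Corridor nodes are $W$-mixed before and after the change, so they never satisfy $E(t)\subseteq V_{b'}$. All other nodes keep their examples, times and parents. This preserves (ii).

*Processed cuts.* If $b'$ was processed earlier, then one of $V_{b'}$ and $\overline{V_{b'}}$ is disjoint from $W$. Call it $U$. We claim that the same nodes belong to $U$ before and after the change. This is clear outside the corridors. A corridor node that belongs to $W$ never belongs to $U$. For any other corridor node $t$, Lemma 4(3) shows that $E(t)\cap U$ is unchanged and that $E(t)\not\subseteq U$ both before and after. This proves the claim.

Colour the nodes by whether they belong to $U$. The edges to exits do not change. Along the corridor, the change for a group can be made by removing $t_{j-1},\dots,t_i$ in turn and reinserting each $t_l$ directly above $t_{l+1}$, which has the same colour. Removing a node from a two-coloured path does not increase the number of bichromatic edges. Neither does inserting a node next to one of its own colour. So (iii) is preserved for $b'$. □

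### Formal Definition of Records

Let $\eta=1/\lceil5/\varepsilon\rceil$ and $\rho=1+\eta/(4h)$, so that $\rho^{2h}\le1+\eta$. We may assume $s\le2n$. We replace every cost below $\eta D/n$ by 0. This does not increase $\mathrm{opt}$, and restoring the costs adds at most $\eta D$ to any path of a pruned DT.

Let $P$ consist of 0 and those numbers $\rho^i\eta D/n$, for $i=0,1,\dots$, that are at most $2\rho D$. Any sum of costs that is at most $2D$ grows by a factor of at most $\rho$ when rounded up to $P$. We use the modified loss
$$\lambda'(e,y,z)=\begin{cases}\lambda(e,y,z-2\eta D)&\text{if } z\le(1+2\eta)D,\\ \infty&\text{otherwise.}\end{cases}$$

A *sketch* is a rooted tree whose nodes are tests, labelled leaves or *boxes*. Tests and labelled leaves are as in a DT. A box has any number of children and a *table*. The table gives some of the examples an *entry* $(o,p)$. The *outcome* $o$ is an edge to a child or a label, and the *price* $p$ is in $P$.

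Examples move through a sketch as through a DT, paying the cost of each test. At a box, an example pays the price of its entry, and then follows the edge or stops with the label given by the outcome. If it has no entry, it is *blocked*. The *passage* of an example through a connected set $X$ of nodes starts at the top node of $X$. Its outcome is the label obtained in $X$ or the edge by which the example leaves $X$.

Suppose that $X$ is contracted into a box. The box *summarizes* $X$ if, whenever it has an entry $(o,p)$ for $e$, the passage of $e$ through $X$ is not blocked, has outcome $o$, and has total payment at most $\rho p$.

A *$W$-box* is a box marked with a set $W\subseteq V$. It has entries only for examples outside $W$. Any two $W$-equivalent examples outside $W$ have the same entry, or both have none.

A *record* for $b$ is a sketch with at most $m+1$ nodes, each of which is a $V_b$-box (an *inner box*) or a $\overline{V_b}$-box (an *outer box*). Let $R_\emptyset$ be the record for the root of $B$ that consists of one inner box with an empty table.

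Suppose that $b$ has children $b_1,b_2$, and let
$$W_0=\overline{V_b},\qquad W_1=V_{b_1},\qquad W_2=V_{b_2}.$$
For each $i$, group the features in $W_i$ by their restriction to $E\setminus W_i$, and choose a cheapest *representative* from each group. A *junction* for $b$ is a sketch $J$ with at most $M=3(m+1)+3r2^r$ nodes, each of which is a $W_i$-box for some $i$ or a test of a representative.

Records $R_0,R_1,R_2$ for $b,b_1,b_2$ *fit* $J$ if the following holds for each $i\in\{0,1,2\}$. The record $R_i$ is obtained from $J$ by keeping the $W_i$-boxes and contracting each component of the remaining nodes into a $\overline{W_i}$-box that summarizes it.

For each record $R$ for $b$ and each $s'\in\{0,\dots,s\}$, the algorithm computes a value $\mathrm{val}(b,R,s')$. A minimum over no choices is $\infty$.

- **Leaf node.** Let $V_b=\{v\}$. The value is $\infty$ unless $R$ has at most $s'$ inner boxes, all without children. In that case we minimize over all ways of replacing each inner box by a leaf whose label is the outcome of all entries of that box. If $v$ is a feature, every such choice has value 0. If $v$ is an example, we start it at the root. The choice has value $\lambda'(v,y,z)$ if $v$ obtains the label $y$ and pays $z$, and value $\infty$ if $v$ is blocked.
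- **Join node.** The value is the minimum of $\mathrm{val}(b_1,R_1,s_1)+\mathrm{val}(b_2,R_2,s_2)$. It is taken over all junctions $J$, all $R_1,R_2$ such that $R,R_1,R_2$ fit $J$, and all $s_1,s_2$ such that $s_1+s_2$ plus the number of tests in $J$ is at most $s'$.

### Proof of the Main Result

Let $\mathrm{val}^*$ be the value of $R_\emptyset$ at the root of $B$ for the size bound $s$.

**Lemma 7** (completeness)**.** $\mathrm{val}^*\le\mathrm{opt}$.

*Proof.* Let $T^*$ be a pruned optimal DT, and let $T$ be obtained from it by Lemma 6. The cost of $T$ is at most $2D$. A *$W$-block* is a maximal connected set of nodes of $T$ that belong to $W$.

We define a *canonical* $W$-box for each $W$-block $X$. An example $e\notin W$ gets an entry if some $W$-equivalent example $e'\notin W$ reaches the top of $X$ in $T$. Every node $t\in X$ visited by $e'$ has $E(t)\not\subseteq W$, so its anchor is in $W$. Hence $e$ and $e'$ have the same passage through $X$. The entry consists of the outcome of this passage and its cost rounded up to $P$.

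Let $R_b$ be obtained from $T$ by contracting all $V_b$-blocks and $\overline{V_b}$-blocks into their canonical boxes. Its edges are the $V_b$-alternations, so it is a record. Let $s_b$ be the number of nodes of $T$ that belong to $V_b$. We prove by induction that
$$\mathrm{val}(b,R_b,s_b)\le\sum_{e\in E\cap V_b}\lambda\bigl(e,T^*(e),c_{T^*}(e)\bigr).$$
At the root of $B$ we have $R_b=R_\emptyset$ and $s_b\le s$. Since $\mathrm{val}$ is non-increasing in the size bound, the lemma follows.

*Leaf node.* Let $V_b=\{v\}$. If $v$ is a feature, no node belongs to $\{v\}$ and the value is 0. If $v$ is an example, only the leaf reached by $v$ can belong to $\{v\}$. If it does, replace its box by that leaf. Now $v$ obtains the label $T^*(v)$ and pays at most
$$\rho\,c_T(v)\le\rho\bigl(c_{T^*}(v)+\eta D\bigr)\le c_{T^*}(v)+2\eta D.$$
The inequality follows from the definition of $\lambda'$.

*Join node.* Call a node of $T$ *free* if it belongs to none of $W_0,W_1,W_2$. A leaf belongs to the set containing its anchor, so free nodes are tests. If a free test $t$ has its feature in $W_i$, then $E(t)$ is disjoint from $W_i$ and meets both of the other sets.

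To count the free tests with feature in $W_i$, fix $j\ne i$. Each such test $t$ is $W_j$-mixed. Its feature is constant on each child but not on $E(t)$, so $\dim\mathrm{aff}_{W_i}(E(t))$ drops on passing to either child. Thus a root-to-leaf path has at most $r$ such tests. By Lemma 4(2), there are at most $r2^r$ of them.

Obtain $J$ from $T$ by contracting the $W_i$-blocks, for $i=0,1,2$, into their canonical boxes, and replacing the feature of every free test by its representative. Then $J$ has at most $M$ nodes and is a junction. Moreover, $s_b$ equals $s_{b_1}+s_{b_2}$ plus the number of tests in $J$.

It remains to show that $R_b,R_{b_1},R_{b_2}$ fit $J$. Fix $i$. The components of $J$ without its $W_i$-boxes are the images $X'$ of the $\overline{W_i}$-blocks $X$. We must show that the canonical box of $X$ summarizes $X'$. Let $e\in W_i$ have an entry $(o,p)$ in this box. Then some $e'\in W_i$ reaches the top of $X$ and agrees with $e$ on all features outside $W_i$.

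The passage of $e'$ through $X'$ follows its passage through $X$, for two reasons.

- Each box that it meets is a canonical $W_j$-box with $j\ne i$. This box has an entry for $e'$ with the correct outcome and at most $\rho$ times the true cost.
- Each free test $t$ that it meets has $e'\in E(t)$, so its feature lies in some $W_j$ with $j\neq i$. The representative lies in $W_j$ too, has the same value on $e'$, and costs no more.

So $e'$ has outcome $o$ and pays at most $\rho p$. None of these boxes and tests distinguishes $e$ from $e'$, so the same holds for $e$. □

**Lemma 8** (soundness)**.** *Let $b$ have depth $d$ in $B$, and let $\mathrm{val}(b,R,s')$ be finite. Then each inner box of $R$ can be expanded into a connected set of tests and labelled leaves, at most $s'$ in total, so that the resulting sketch $S$ has the following properties.*

1. *If an inner box has an entry $(o,p)$ for $e$, then the passage of $e$ through its expansion has outcome $o$ and cost at most $\rho^{h-d}p$.*
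2. *Each example $e\in V_b$, started at the root of $S$, obtains a label $y_e$. Let it pay $a_e$ at tests and $p_e$ at boxes. There are numbers $z_e$ with*
$$a_e+\rho^{h+d}p_e\le\rho^{2h}z_e\qquad\text{and}\qquad\sum_{e\in E\cap V_b}\lambda'(e,y_e,z_e)\le\mathrm{val}(b,R,s').$$

*Proof.* At a leaf of $B$, use a replacement that attains the value. Then (1) holds with cost 0, and (2) holds with $a_e=0$ and $z_e=p_e$.

At a join node, let $J,R_1,R_2,s_1,s_2$ attain the value, and let $S_1,S_2$ be given by induction. For $i=1,2$, the $W_i$-boxes of $J$ are the inner boxes of $R_i$. Expand them as in $S_i$ and call the result $S$. Since $R,R_1,R_2$ fit $J$, the sketch $S$ arises from $R$ by expanding its inner boxes, using at most $s'$ nodes.

For (1), the passage of $e$ through the corresponding component of $J$ has outcome $o$ and payment at most $\rho p$. By induction, expanding the boxes on this passage preserves their outcomes and multiplies the payment by at most $\rho^{h-d-1}$.

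For (2), let $e\in W_1$; the case $e\in W_2$ is symmetric. Keep $y_e$ and $z_e$ from $S_1$. Suppose that $e$ pays $p$ at an outer box of $S_1$. This contributes $\rho^{h+d+1}p$ to the left side of its inequality for $b_1$. The box summarizes a component of $J$, through which $e$ passes with the same outcome and payment at most $\rho p$. In the inequality for $b$, each unit of that payment contributes

- 1 if it is paid at a test,
- at most $\rho^{h-d-1}$ if it is paid at a $W_2$-box, by (1) for $b_2$, and
- $\rho^{h+d}$ if it is paid at a $W_0$-box.

The new contribution is thus at most $\rho^{h+d+1}p$, and the outcome is unchanged. All other steps of $e$ are the same in $S$ as in $S_1$. This proves the first inequality. The second is the sum of the corresponding inequalities for $b_1$ and $b_2$. □

*Proof of Theorem 2.* Compute all values from the leaves of $B$ to the root. If $\mathrm{val}^*=\infty$, then $\mathrm{opt}=\infty$ by Lemma 7. Otherwise, carry out the construction of Lemma 8 for $R_\emptyset$. The result has no boxes, so it is a DT of size at most $s$.

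Since $\mathrm{val}^*$ is finite, every $z_e$ is at most $(1+2\eta)D$. So $e$ pays at most $\rho^{2h}z_e\le z_e+2\eta D$. Prune the DT and restore the small costs. The resulting DT $T$ satisfies
$$c_T(e)\le z_e+3\eta D\le(1+\varepsilon)D\qquad\text{and}\qquad c_T(e)-\varepsilon D\le z_e-2\eta D.$$
Hence $\lambda_{\varepsilon D}(T)\le\sum_e\lambda'(e,y_e,z_e)\le\mathrm{val}^*\le\mathrm{opt}$.

For the running time, a table is specified by at most $2^r$ choices, each among at most $(M+3)|P|+1$ options. So the number of records and junctions at a node of $B$ is at most $N=(M|P|)^{\mathcal O(2^rM)}$, and they can be enumerated directly. Whether three records fit a junction is checked by following the passages of all examples. The total time is $N^4(|I|+M+|P|)^{\mathcal O(1)}$.

We have $M\le2^{\mathcal O(k)}(\log n)^{2/3}/\varepsilon$ and $|P|=\mathcal O((\log n/\varepsilon)^2)$. Using $\log x=\mathcal O(x^{1/12})$ and then $ax^{3/4}\le a^4+x$, we get
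$$\log N\le2^{\mathcal O(k)}\varepsilon^{-13/12}(\log n)^{3/4}\le2^{\mathcal O(k)}\varepsilon^{-5}+\log n.$$
This gives the stated bound. □

*Proof of Corollary 3.* We may assume that $E$ has both positive and negative examples, so that every example pays at least 1 in a DT classifying $E$. We always set $s=2|E|$.

For (1), let the loss be 0 for the correct label and $\infty$ otherwise. Apply Theorem 2 with $D=(1+\varepsilon)^i$ for $i=0,1,\dots$, until a DT is returned. Its cost is within $(1+\varepsilon)^2$ of the minimum. Rescaling $\varepsilon$ proves the claim.

For (2), let $T^*$ be pruned and optimal, and write $x_e=c_{T^*}(e)$. Let $p=\lceil8/\varepsilon\rceil$, fix $i\in\{0,\dots,p-1\}$, and put $D_j=2^{i+(j-1)p}$ for $j\ge0$. Let $L$ be the least index with $D_L\ge\sum_fc(f)$. For $j=1,\dots,L$, apply Theorem 2 with budget $D_j$ and precision $2^{-p}$, noting that $2^{-p}D_j=D_{j-1}$. Use the loss
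$$\lambda(e,y,x)=\begin{cases}w(e)\max\{0,x-D_{j-1}\}&\text{if $y$ is correct for $e$,}\\ 4w(e)D_j&\text{if $y={?}$ and $j<L$,}\\ \infty&\text{otherwise.}\end{cases}$$
Let $\mathrm{opt}_j$ be the optimum and $T_j$ the output. Truncating $T^*$ so that it abstains whenever the next test would exceed $D_j$ shows that
$$\mathrm{opt}_j\le\sum_{e:\,x_e>D_j}4w(e)D_j+\sum_{e:\,D_{j-1}<x_e\le D_j}w(e)x_e.$$

Start with $T_1$. For $j=2,\dots,L$, replace all abstaining leaves by copies of $T_j$ and prune. The resulting DT $T$ classifies $E$. If $T_j$ is the first tree that does not abstain on $e$, then
$$c_T(e)\le\sum_{l=1}^{j-1}2D_l+c_{T_j}(e)\le\sum_{l=0}^{j-1}4D_l+\max\{0,c_{T_j}(e)-2D_{j-1}\}.$$
After multiplication by $w(e)$, the terms on the right other than $4D_0$ are the contributions of $e$ to the losses that Theorem 2 bounds by $\mathrm{opt}_1,\dots,\mathrm{opt}_j$. Since $D_0<1\le x_e$, we obtain
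$$\sum_ew(e)c_T(e)\le\sum_ew(e)\Bigl(x_e+4\sum_{j\ge0:\,D_j<x_e}D_j\Bigr).$$
As $i$ and $j$ vary, the numbers $D_j$ are distinct powers of two. Those below $x_e$ sum to less than $2x_e$. So the best of the $p$ choices of $i$ is within a factor $1+8/p\le1+\varepsilon$ of the optimum. □

## Limits of Exact Algorithms

We first show that the depth bound in Theorem 2 has to be relaxed.

**Theorem 9.** *Deciding whether a CI is classified by a DT of depth at most $D$ is NP-hard, even if its incidence graph has rank-width one and treewidth two.*

*Proof.* We reduce from 3-SAT. Let the formula have $\nu$ variables and clauses $C_1,\dots,C_\mu$, each with three distinct literals. Put $K=\nu+3\mu$ and $D=2K+2$.

A *bundle with slack $a$* consists of one negative and $D-a$ positive examples. It has a set of *shared* features, which are 1 on all its examples. Each positive example also has a *private* feature, which is 1 on that example only. The CI consists of the following bundles, and all unspecified values are 0.

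- For each variable $x$, there is a bundle with slack $\nu+1$ and shared features $g_x$ and $g_{\neg x}$.
- For each clause $C_j$ and literal $\ell\in C_j$, there is a bundle $(j,\ell)$ with slack $\nu+3j-1$ and one shared feature $f_{j,\ell}$. Exactly one of its positive examples also has $g_\ell=1$.
- There is a *background* bundle with slack $K$ and no shared features.

Every component of the incidence graph is a tree or a graph $K_{2,t}$ with pendant trees. So the treewidth is two. Such graphs are distance-hereditary, so the rank-width is one (Oum 2005).

Suppose that the formula has a satisfying assignment. Along the all-zero path, first test $g_\ell$ for the $\nu$ true literals $\ell$. Then, for $j=1,\dots,\mu$, test the three features $f_{j,\ell}$, with a true literal last. Finally test the $D-K$ private features of the background bundle. This path has $D$ tests. Everywhere in the tree, the 1-branch of a private feature is a positive leaf.

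The 1-branch of $g_\ell$ receives the bundle of its variable and some additional positive examples. One test of $g_{\neg\ell}$ separates the latter, and the private features of the bundle finish the branch. The depth is at most $\nu+1+(D-\nu-1)=D$.

The 1-branch of $f_{j,\ell}$ is finished by the private features of the positive examples that reach it. If $f_{j,\ell}$ is at position at most $\nu+3j-1$, the depth is at most $D$. If it is at position $\nu+3j$, then $\ell$ is true. One positive example has therefore already left at $g_\ell$, and the depth is again $D$.

Conversely, let a DT of depth at most $D$ classify the CI. Call a test *useful* for a bundle if its feature is not constant on that bundle. A useful test separates the negative example from exactly one positive example of the bundle. Hence, in a bundle with slack $a$, the path of the negative example has at least $D-a$ useful tests and at most $a$ other tests.

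The all-zero path $Q$ is followed by the negative background example, so it contains all $K+2$ private features of that bundle. These are useful for no other bundle, and all slacks are at most $K$. So the negative example of every other bundle leaves $Q$. It does so at a test of one of its shared features, which we call the *departure* of the bundle. Different bundles have different departures. For each variable, make true the literal $\ell$ for which $g_\ell$ is tested at the departure of its bundle.

Fix $j$. Among the $\nu+3j$ bundles of the variables and of $C_1,\dots,C_j$, take the one whose departure is last on $Q$. Its negative example passes all $\nu+3j$ departures. At most one of these is useful for it, and only if it is a bundle $(j',\ell)$ and one departure tests $g_\ell$. Its slack is at most $\nu+3j-1$, with equality only for the bundles of $C_j$. It is therefore a bundle $(j,\ell)$, and one departure tests $g_\ell$. So $\ell$ is true and $C_j$ is satisfied. □

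The minimum depth is an integer of value at most $|F|$. Theorem 9 therefore also excludes a running time polynomial in $1/\varepsilon$ in Corollary 3(1), unless P = NP.

We now turn to ordered domains, where a test may compare a feature with a threshold.

**Theorem 10.** *Finding a smallest DT that classifies a CI is NP-hard if one feature has an unbounded ordered domain, even if all other features are Boolean and their incidence graph is a disjoint union of paths on at most five vertices.*

*Proof.* Let $G$ be a graph with vertices $1,\dots,\nu$, with $\mu$ edges, and with vertex cover number $\tau$. The ordered feature is an *address* in $\{0,\dots,\nu\}$. Take a negative example with address 0 on which all Boolean features are 0. Add $\nu+1$ copies of each of the following gadgets, each copy with its own Boolean features.

- For a vertex $v$: a negative example with address $v$, and a feature that is 1 only on it.
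- For an edge $uv$: three positive examples with addresses $u,0,v$. One feature is 1 exactly on the first two, and another is 1 exactly on the last two.

Let $C$ be a minimum vertex cover. Along the all-zero path, test the features of all vertex gadgets for $C$. In each edge gadget, test one feature so that the remaining example has its address in $C$. Each 1-branch is a leaf. A remaining example is positive exactly if its address is in $C$, so $\nu$ threshold tests finish the tree. This uses at most $(\nu+1)(\mu+\tau)+\nu$ tests.

Conversely, let $T$ classify the CI. Let $C$ be the set of vertices $v$ such that $T$ answers $+$ on address $v$ when all Boolean features are 0. For $v\in C$, the tree must use the feature of every vertex gadget for $v$. It must use a feature of every edge gadget, because of the examples with address 0. It must use both if neither end of the edge is in $C$. Since $|C|$ plus the number of uncovered edges is at least $\tau$, there are at least $(\nu+1)(\mu+\tau)$ tests. Hence the minimum size determines $\tau$. □

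For non-Boolean data, Dabrowski et al. (2024) propose the rank-width of edge-coloured graphs (Kanté and Rao 2013), with the domain values as colours. The instances above have width at most four in this sense. To see this, list the paths one after another and put the address last. The matrix of each cut of this order is a sum of two constant blocks, at most one further entry, and one column.

## Conclusion

On data of bounded rank-width, the size and accuracy of a DT can be optimized exactly while a bound on its depth or cost is met up to a factor $1+\varepsilon$. Meeting the depth bound exactly is NP-hard already at rank-width one. The rearrangement lemma preserves the size of a tree and the examples at each leaf, and it bounds the delay of each example separately. This is why one algorithm serves all the objectives considered here.

Several questions remain. Theorem 9 uses treewidth two, and we do not know the complexity of minimum depth when the incidence graph is a forest. We also do not know whether approximating depth alone requires a doubly exponential dependence on the rank-width. Finally, Theorem 2 applies to ordered domains whenever the CI with one Boolean feature per threshold has bounded rank-width. It would be interesting to find weaker conditions on numerical data that still admit an approximation scheme.
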